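\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\NN}{\mathcal N}
\newcommand{\PP}{\mathcal P}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Dynamical typicality from generic nearest-neighbor constraints\\ in classical lattice systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider classical lattice systems with continuous variables, which initially range over a compact manifold at each site. The initial state is sampled uniformly among the microstates with prescribed densities of the energy and of $K$ nearest-neighbor observables. Given any smooth, summable, translation invariant Hamiltonian and any fixed energy density, we prove the following for almost every choice of these observables. At \emph{every} non-equilibrium value in the interior of the accessible range, all but an exponentially small fraction of the microstates produce nearly the same evolution of spatially averaged observables on any fixed time interval. The dynamics only has to be translation invariant and quasilocal. No decay of correlations is assumed, so phase coexistence and critical points are included. The main step is to show that, for almost every nearest-neighbor interaction and at all temperatures, a Gibbs measure is determined by the distribution of a single site. We also obtain the Gibbs phase rule within the nearest-neighbor class: in almost every linear family of such interactions with $K$ parameters, at most $K+1$ translation invariant pure phases ever coexist. For isotropic interactions the same results hold up to lattice symmetries. Coupled map lattices and rotors with long-range interactions serve as examples.
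\end{abstract}

\section{Introduction}

A macroscopic experiment is prepared by fixing a handful of quantities, and yet its outcome is reproducible. In quantum many-body systems this is expressed by \emph{dynamical typicality}~\cite{BG,RG}: most pure states of an energy shell that initially share the expectation values of a few observables also share the expectation values of other observables at later times. In classical systems, such behavior can be expected only of macroscopic observables~\cite{Sim}. Nessi and Reimann~\cite{NR} established it for lattice systems whose variables are initially independent, by combining McDiarmid's inequality with a bound on the spreading of perturbations. As they point out, independence is restrictive, and their ensemble is not the one used in the quantum theory.

The direct classical counterpart of the quantum ensemble is the uniform distribution on the microstates with prescribed values of the energy and of some observables $A_1,\dots,A_K$. This distribution can be strongly correlated, and typicality can fail for it already at time zero. In a ferromagnet, for instance, prescribing a large nearest-neighbor correlation does not prescribe the sign of the magnetization. According to the theory of equivalence of ensembles~\cite{DSZ,G93}, what matters is whether the entropy has a unique maximizer under the constraints. Sewell~\cite{Sewell} calls this thermodynamic completeness and adopts it as a hypothesis. It is a form of the Gibbs phase rule, since it says that coexisting phases are told apart by the prescribed densities.

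The classical results on generic uniqueness and on the phase rule, due to Gallavotti and Miracle-Sol\'e~\cite{GM} and Israel~\cite{Israel}, concern Banach spaces containing many-body interactions of arbitrarily long range; see also Ruelle~\cite{Ruelle}. This feature is essential to the method, which separates two phases by adding to the Hamiltonian an observable that distinguishes them. If only nearest-neighbor terms may be added, the method shows that the phases have the same nearest-neighbor statistics and says nothing about other correlations. Those other correlations are exactly what enters the time evolution. We are not aware of an earlier generic phase rule that holds at all temperatures within a class of interactions of fixed range.

In this paper we close that gap for systems with continuous variables. We show that, for almost every nearest-neighbor interaction, the distribution of \emph{one site} determines the entire Gibbs measure, including its correlations of all orders. The reason is that the neighbors of a site leave a recognizable trace in the fine structure of its probability density. We extract this trace by a quadratic covariation, an idea borrowed from the uniqueness of the Doob--Meyer decomposition and its pathwise versions~\cite{HP,FS}. Combined with a theorem on convex bodies going back to Larman and Rogers~\cite{LR}, this yields completeness, the phase rule, and dynamical typicality for almost every set of nearest-neighbor constraints.

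Section~\ref{sec:general} collects the tools we need, states the results and proves them. Section~\ref{sec:examples} applies them to the two types of models studied in Ref.~\cite{NR}, which also show why the main restrictions are needed. Section~\ref{sec:conclusions} contains our conclusions.

\section{General results}\label{sec:general}

\subsection{Gibbs measures and large deviations}

Let $X$ be a compact smooth Riemannian manifold of positive dimension, possibly with boundary, such as an interval, a circle or a sphere. Let $\rho$ be its normalized volume, and put $\Omega=X^{\Z^d}$ with $d\geq1$.

We treat two cases at once. In the \emph{general case}, $\G$ is the trivial group. In the \emph{isotropic case}, $\G$ is the group of all symmetries of $\Z^d$ that fix the origin, i.e., the signed permutations of the coordinates. A \emph{state} is a probability measure on $\Omega$ which is invariant under translations and under $\G$. The set $\PP$ of states is convex and weakly compact, and $\nu(f)$ denotes the expectation of $f$ in $\nu$. The entropy per site is
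\begin{equation}
s(\nu)=-\lim_{\Lambda\uparrow\Z^d}\frac{1}{|\Lambda|}\,D(\nu_\Lambda\,\|\,\rho^\Lambda)\in[-\infty,0],
\end{equation}
where $D$ is the relative entropy and $\Lambda$ runs over cubes.

A \emph{potential} $\Psi$ is a family of continuous functions $\Psi_\Lambda$ of the variables in the finite sets $\Lambda\subset\Z^d$, covariant under translations and $\G$, with $\sum_{\Lambda\ni0}\|\Psi_\Lambda\|_\infty<\infty$. We write $\nu(\Psi)$ for the expectation of its density $\sum_{\Lambda\ni0}\Psi_\Lambda/|\Lambda|$. A \emph{Gibbs measure} for $\Psi$ is a probability measure whose conditional distributions in finite regions have the usual Boltzmann form, with the inverse temperature absorbed in $\Psi$. In particular, the conditional density of $x_i$ with respect to $\rho$, given all other variables, is
\begin{equation}\label{eq:gamma}
\gamma_i(y|x)=\frac{e^{-E_i(y,x)}}{\int e^{-E_i(y',x)}\rho(dy')},
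\end{equation}
where $E_i(y,x)$ is $\sum_{\Lambda\ni i}\Psi_\Lambda(x)$ with $x_i$ replaced by $y$. Each finite-dimensional marginal of a Gibbs measure has a density that is bounded above and away from zero. A \emph{Gibbs state} is a Gibbs measure in $\PP$, and a \emph{pure phase} is a translation-ergodic Gibbs measure.

Finite systems are cubes of odd side $L$ with $n=L^d$ sites and periodic boundary conditions. We identify their microstates with the $L$-periodic points of $\Omega$. The \emph{empirical state} $R_L(x)\in\PP$ is obtained by averaging the point mass at $x$ over the $n$ translations and over $\G$. The density of a function or potential $f$ in the microstate $x$ is $\bar f(x)=R_L(x)(f)$.

We use three standard facts; see Chapter 15 of Ref.~\cite{Georgii} and Chapters 6 and 8 of Ref.~\cite{RS}.
\begin{itemize}
\item[(F1)] The entropy is affine and upper semicontinuous on $\PP$. It vanishes only at $\rho^{\Z^d}$.
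\item[(F2)] A state is Gibbs for $\Psi$ if and only if it maximizes $s(\nu)-\nu(\Psi)$ over $\PP$.
\item[(F3)] For open $\mathcal U\subset\PP$ and closed $\mathcal F\subset\PP$,
\[
\liminf_{L\to\infty}\frac1n\log\rho^{n}(R_L\in\mathcal U)\geq\sup_{\mathcal U}s,
\qquad
\limsup_{L\to\infty}\frac1n\log\rho^{n}(R_L\in\mathcal F)\leq\sup_{\mathcal F}s.
\]
\end{itemize}
The references treat trivial $\G$. The isotropic case follows because averaging over $\G$ is continuous and changes neither $s(\nu)$ nor $\nu(\Psi)$.

\subsection{Assumptions and main statements}

Fix an integer $r\geq1$, as large as desired. We call a potential \emph{regular} if $E_0(\cdot,x)$ is bounded in $C^{r+1}(X)$, uniformly in $x$. Regular potentials may have infinite range and many-body terms.

A \emph{nearest-neighbor observable} is a potential consisting of bond terms $U_v(x_i,x_{i+v})$, where $v$ runs over the $2d$ unit vectors and
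\begin{equation}
U_v\in C^r(X\times X),\qquad U_{-v}(y,z)=U_v(z,y),\qquad U_{v'}=U_v\quad\text{for }v'\in\G v.
\end{equation}
In the isotropic case this is one symmetric function $U(y,z)$. These observables form a separable Banach space $\NN$. A one-body observable $f(x_0)$ is represented in $\NN$ by $U_v(y,z)=(f(y)+f(z))/2d$.

We say that a property holds for \emph{almost every} $A=(A_1,\dots,A_K)\in\NN^K$ if there is a random element $\xi$ of $\NN^K$ such that, for every $A^0\in\NN^K$, it holds for $A^0+\xi$ with probability one. For Borel sets this is prevalence~\cite{HSY}, the usual substitute for full Lebesgue measure in infinite dimensions. We will use the explicit Gaussian series (\ref{eq:xi}) below, whose amplitude can be arbitrarily small.

\begin{theorem}[One site determines the measure]\label{th:site}
Almost every $A\in\NN^K$ has the following property. For every $\beta\in\R^K\setminus\{0\}$ and every regular potential $\Psi$, two $\G$-invariant Gibbs measures for $\beta\cdot A+\Psi$ that give the same distribution to $x_0$ are equal.
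\end{theorem}

The measures in Theorem~\ref{th:site} need not be translation invariant. In the general case they are arbitrary Gibbs measures.

Next, fix potentials $H=(H_1,\dots,H_m)$ and a value $e\in\R^m$. Usually $m=1$ and $H$ is the Hamiltonian, but further conserved quantities are allowed, and so is $m=0$. We call $A$ \emph{complete} for $(H,e)$ if, for all $\lambda\in\R^m$ and $\beta\neq0$, any two Gibbs states $\nu,\nu'$ for $\lambda\cdot H+\beta\cdot A$ with
\begin{equation}\label{eq:same}
\nu(H)=\nu'(H)=e,\qquad\nu(A)=\nu'(A)
\end{equation}
are equal.

\begin{theorem}[Completeness]\label{th:complete}
Let $K\geq1$.
\begin{itemize}
\item[(a)] For any regular $H$ and any fixed $e$, almost every $A\in\NN^K$ is complete. The complete tuples form a dense $G_\delta$ set. If $H$ is regular for every $r$, they also form a dense $G_\delta$ set among the $C^\infty$ nearest-neighbor observables.
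\item[(b)] For almost every $H\in\NN$ and then for any fixed $e$, almost every tuple $A\in C^{r+1}(X)^K$ of one-body observables is complete.
\end{itemize}
\end{theorem}

\begin{corollary}[Phase rule]
For almost every $A\in\NN^K$ and every $\beta\in\R^K$, the interaction $\beta\cdot A$ has at most $K+1$ pure phases up to the action of $\G$, and their densities $\nu(A)$ are affinely independent. In particular, almost every nearest-neighbor Hamiltonian has, up to $\G$, a single pure phase at all but countably many temperatures. At each remaining temperature it has two, with different energy densities.
\end{corollary}

We now specify the initial conditions. The microcanonical entropy
\begin{equation}\label{eq:S}
S(e,a)=\sup\{s(\nu):\ \nu\in\PP,\ \nu(H)=e,\ \nu(A)=a\}
\end{equation}
is concave and upper semicontinuous by (F1). A value $a$ is \emph{admissible} if $(e,a)$ is an interior point of $\{S>-\infty\}$. It is \emph{out of equilibrium} if $S(e,a)<\sup_{a'}S(e,a')$. The initial state $x(0)$ is drawn from $\rho^n$ conditioned on the shell
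\begin{equation}\label{eq:shell}
|\bar H(x)-e|<\delta,\qquad|\bar A(x)-a|<\delta.
\end{equation}

The dynamics is a family of maps $x(t)=\Phi_t(x(0))$ in continuous or discrete time. We allow $\Phi_t$ to take values in $Y^{\Z^d}$ for a metric space $Y\supset X$, so that variables such as momenta may leave their initial range. We require that $\Phi_t$ commute with translations and with $\G$, so that it acts on the finite periodic systems. We also require \emph{quasilocality}, meaning that $(t,x)\mapsto\Phi_t(x)$ is continuous for the product topologies. The dynamics may be Hamiltonian or dissipative.

Finally, a \emph{macroscopic observable} is a function $g=F(\bar h_1,\dots,\bar h_q)$, where $F$ is continuous and $h_1,\dots,h_q$ are continuous functions on $Y^{\Z^d}$.

\begin{theorem}[Dynamical typicality]\label{th:dyn}
Let $A$ be complete for $(H,e)$, as it is almost always in the situations of Theorem~\ref{th:complete}. Then, for every admissible $a$ that is out of equilibrium, the supremum in (\ref{eq:S}) is attained at a unique state $\nu_a$. Given a dynamics and a macroscopic observable as above, put
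\[
g_a(t)=F\big(\nu_a(h_1\circ\Phi_t),\dots,\nu_a(h_q\circ\Phi_t)\big).
\]
For all $T,\epsilon>0$ there are $c,\delta_0>0$ such that, for each $0<\delta\leq\delta_0$ and all sufficiently large $L$,
\begin{equation}\label{eq:main}
\mathrm{Prob}\Big(\sup_{0\leq t\leq T}|g(x(t))-g_a(t)|>\epsilon\Big)\leq e^{-cn}.
\end{equation}
\end{theorem}

The exceptional set of constraints does not depend on $a$, on the dynamics or on $g$. It may depend on $H$ and $e$. If the Hamiltonian is itself one of the generic observables $A_k$, we can take $m=0$. The only equilibrium value is then that of $\rho^{\Z^d}$, where the maximizer is unique by (F1). In that case the proof gives (\ref{eq:main}) at all admissible values, and hence at all the corresponding energies simultaneously.

\subsection{One site determines the Gibbs measure}

We first construct the perturbation. Choose nonzero functions $f_1,f_2,\ldots\in C^\infty(X)$ whose span is dense in $C(X)$, with $\|f_l\|_{C^{r+1}}\leq2^{-l}$. Choose a smooth $\ell:X\to[0,1]$ whose gradient is nonzero on a dense set. For each $k\leq K$, $l\geq1$ and orbit $[v]=\G v$, let $W_{k[v]l}$ be a standard Brownian motion on $[0,1]$, and let $w_{k[v]l}$ be its $r$-fold integral from $0$. Let $u_{kl}$ be standard Gaussian variables. All these random objects are independent. The bond terms of $\xi_k$ are
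\begin{equation}\label{eq:xi}
\xi_{k,v}(y,z)=\sum_{l\geq1}\Big[w_{k[v]l}(\ell(y))\,f_l(z)+f_l(y)\,w_{k[-v]l}(\ell(z))+u_{kl}\,\frac{f_l(y)+f_l(z)}{2d}\Big].
\end{equation}
The expected $C^r$ norms of the summands are summable, so $\xi\in\NN^K$ almost surely. Multiplying all $f_l$ by a small constant multiplies $\xi$ by that constant.

Take a countable dense set of interior points of $X$ at which $\nabla\ell\neq0$. Through each of them choose a smooth arc $y:I\to X$, defined on a compact interval and parametrized so that $\ell(y(\tau))=\tau$. Along such an arc, the $r$-th derivative of $w_{k[v]l}\circ\ell$ is the Brownian motion $W_{k[v]l}$. The next lemma uses this to read off the neighbors of a site from its conditional density.

\begin{lemma}\label{lem:filter}
Fix $A^0\in\NN^K$ and put $A=A^0+\xi$. With probability one the following holds. Take any $k,l,v$, any arc of our family, and any smooth $\chi$ supported in the interior of $I$. There is a sequence of linear functionals $D_N$, each a finite linear combination of $r$-th derivatives along the arc, such that
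\begin{equation}\label{eq:filter}
D_N\gamma_i(\cdot|x)\longrightarrow-\beta_k\,\varphi_i(x)\int_I\chi(\tau)\,\gamma_i(y(\tau)|x)\,d\tau,
\qquad\varphi_i(x):=\sum_{v'\in\G v}f_l(x_{i+v'}).
\end{equation}
The convergence holds in $L^1(\nu)$ for every site $i$, every $\beta\in\R^K$, every regular $\Psi$ and every Gibbs measure $\nu$ for $\beta\cdot A+\Psi$.
\end{lemma}

\begin{proof}
Write $W=W_{k[v]l}$, and let $A'$ be $A$ with $W$ replaced by zero. The finitely many functions
\[
V_{k'v'}(\tau,z)=\partial_\tau^r A'_{k',v'}(y(\tau),z)
\]
are continuous on $I\times X$ and independent of $W$. Divide $I$ into $N$ equal intervals with endpoints $\tau_0<\dots<\tau_N$. For a function $h$ on $I$, put $\Delta_jh=h(\tau_{j+1})-h(\tau_j)$ and
\begin{equation}
M_N[h](\tau)=\sum_{j:\,\tau_{j+1}\leq\tau}\Delta_jW\,\Delta_jh,
\qquad\langle h\rangle_N=M_N[h](\tau_N).
\end{equation}

Conditionally on $A'$, the variable $M_N[V_{k'v'}(\cdot,z)](\tau)$ is a centered Gaussian. Its variance is at most $\max_j|\Delta_jV_{k'v'}(\cdot,z)|^2$, which tends to zero uniformly in $z$. Moreover, $M_N[W](\tau)$ has mean $\tau-\tau_0+O(1/N)$ and variance $O(1/N)$. Therefore
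\begin{equation}\label{eq:qv}
\int_X\!\int_I\big|M_N[V_{k'v'}(\cdot,z)](\tau)\big|\,d\tau\,\rho(dz)\to0,
\qquad
\int_I\big|M_N[W](\tau)-(\tau-\tau_0)\big|\,d\tau\to0
\end{equation}
in probability, and thus almost surely along a deterministic subsequence. There are countably many choices of $k,l,v$ and of the arc. We may therefore fix a realization for which (\ref{eq:qv}) holds for all of them, each along its own subsequence. This event does not involve $\chi,\beta,\Psi,i$ or $\nu$, and the rest of the proof is deterministic.

By continuity, $\eta_N:=\max_j|\Delta_jW|\to0$. For Lipschitz $h$ we have
\begin{equation}\label{eq:lip}
|\langle h\rangle_N|\leq\eta_N\operatorname{Lip}(h).
\end{equation}
Suppose that $Q$ is Lipschitz and vanishes at the endpoints of $I$, and that $h$ is continuous. Inserting $\Delta_j(Qh)=Q(\tau_{j+1})\Delta_jh+h(\tau_j)\Delta_jQ$ and $Q(\tau_{j+1})=-\int_{\tau_{j+1}}^{\tau_N}Q'$ gives
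\begin{equation}\label{eq:parts}
\Big|\langle Qh\rangle_N+\int_IQ'(\tau)\,M_N[h](\tau)\,d\tau\Big|\leq\eta_N\|h\|_\infty\operatorname{Lip}(Q).
\end{equation}

Now define $D_NP=\langle\chi\,\partial_\tau^r(P\circ y)\rangle_N$ for $P\in C^r(X)$. In the next two formulas, ``Lip'' denotes a function that is bounded and Lipschitz in $\tau$, uniformly in $x$. The local energy of $\beta\cdot A+\Psi$ satisfies
\begin{equation}\label{eq:dE}
\partial_\tau^rE_i(y(\tau),x)=\beta_k\varphi_i(x)W(\tau)+\sum_{k',v'}\beta_{k'}V_{k'v'}(\tau,x_{i+v'})+\text{Lip}.
\end{equation}
The last term contains the contribution of $\Psi$ and that of the terms $f_l(y(\tau))\,w_{k[v]l}(\ell(z))$, which are smooth in $\tau$. Next put $Q(\tau,x)=\chi(\tau)\gamma_i(y(\tau)|x)$, which is Lipschitz in $\tau$ uniformly in $x$. Differentiating (\ref{eq:gamma}) gives
\begin{equation}\label{eq:dgamma}
\chi(\tau)\,\partial_\tau^r\gamma_i(y(\tau)|x)=-Q(\tau,x)\,\partial_\tau^rE_i(y(\tau),x)+\text{Lip},
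\end{equation}
because all the other terms involve at most $r-1$ derivatives of $E_i$.

Insert (\ref{eq:dE}) into (\ref{eq:dgamma}) and apply $\langle\cdot\rangle_N$. The Lipschitz terms tend to zero uniformly by (\ref{eq:lip}). By (\ref{eq:parts}), each term containing a function $V_{k'v'}$ is bounded by a constant times
\[
\eta_N+\int_I\big|M_N[V_{k'v'}(\cdot,x_{i+v'})](\tau)\big|\,d\tau.
\]
This tends to zero in $L^1(\nu)$ by (\ref{eq:qv}), since $x_{i+v'}$ has a bounded density. Finally, (\ref{eq:qv}) and (\ref{eq:parts}) show that
\[
\langle QW\rangle_N\to-\int_I(\tau-\tau_0)\,\partial_\tau Q\,d\tau=\int_IQ\,d\tau
\]
uniformly in $x$. This proves (\ref{eq:filter}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:site}]
Let $A$ be as in Lemma~\ref{lem:filter}. Let $\sigma=\nu-\nu'$ be the difference of the two Gibbs measures, and choose $k$ with $\beta_k\neq0$. We propagate the vanishing of $\sigma$ from the origin, one bond at a time. In the isotropic case the lemma does not distinguish between the neighbors of a site, so we have to sum over all ways of placing a graph in the lattice.

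Let $\Gamma$ be a finite connected subgraph of $\Z^d$ with vertex set $\Lambda\ni0$. An \emph{embedding} of $\Gamma$ is an injective map $\pi:\Lambda\to\Z^d$ with $\pi(0)=0$ and $\pi(j)-\pi(i)\in\G(j-i)$ for each edge $\{i,j\}$. There are finitely many embeddings. Let $\sigma_\Gamma$ be the sum, over all of them, of the images of $\sigma$ under $x\mapsto x\circ\pi\in X^\Lambda$. We claim that
\begin{equation}\label{eq:claim}
\sigma_\Gamma=0\qquad\text{for every }\Gamma.
\end{equation}
For the single vertex $0$ this is the hypothesis. Assume it for $\Gamma$, and let $\Gamma'$ be obtained by adding an edge $\{i,i+v\}$ with $i\in\Lambda$. Given a continuous function $G$ of the variables in $\Lambda\setminus\{i\}$, put
\[
P(y)=\sum_\pi\int G(x\circ\pi)\,\gamma_{\pi(i)}(y|x)\,\sigma(dx).
\]
Since $\pi$ is injective, $G(x\circ\pi)$ does not depend on $x_{\pi(i)}$. The Gibbs property thus gives $\int\psi P\,d\rho=\sigma_\Gamma(G\,\psi(x_i))=0$ for all $\psi\in C(X)$. As $P$ is continuous, it vanishes identically, and so $D_NP=0$.

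We may differentiate under the integral defining $P$ and pass to the limit using (\ref{eq:filter}). Since $\chi$ is arbitrary, we find
\begin{equation}\label{eq:step}
\sum_\pi\sum_{v'\in\G v}\int G(x\circ\pi)\,f_l(x_{\pi(i)+v'})\,\gamma_{\pi(i)}(y|x)\,\sigma(dx)=0
\end{equation}
for all $l$ and all $y$ on our arcs. By continuity this holds for all $y\in X$. Integrate (\ref{eq:step}) against $\psi(y)\rho(dy)$ and use the Gibbs property again. The products of $G$, $\psi$ and $f_l$ span a dense subspace of $C(X^\Lambda\times X)$. Hence the sum over $(\pi,v')$ of the images of $\sigma$ under
\[
x\mapsto(x\circ\pi,\ x_{\pi(i)+v'})\in X^\Lambda\times X
\]
is the zero measure.

Under $\nu$ and $\nu'$, different sites almost surely carry different values, because $\rho$ has no atoms. There are now two cases.
\begin{itemize}
\item If $i+v\notin\Lambda$, restrict the zero measure to the set where the last coordinate differs from all the others. This retains exactly the pairs with $\pi(i)+v'\notin\pi(\Lambda)$.
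\item If $i+v\in\Lambda$, restrict it to the set where the last coordinate equals the coordinate labeled $i+v$, and then discard the last coordinate. This retains exactly the pairs with $\pi(i)+v'=\pi(i+v)$.
\end{itemize}
In both cases the retained pairs correspond one-to-one to the embeddings of $\Gamma'$. Thus $\sigma_{\Gamma'}=0$, and (\ref{eq:claim}) follows by induction.

Finally, let $\Gamma$ be the cube $\{-R,\dots,R\}^d$, $R\geq1$, with all its edges. We check that its embeddings are exactly the elements of $\G$. This is clear if $\G$ is trivial. In the isotropic case, an embedding maps each elementary square onto an elementary square, since these are the only cycles of length four. Opposite edges of a square therefore have equal image vectors, and adjacent edges have orthogonal ones. Consequently, the image vector of the edge leaving $i$ in the positive $\mu$-th direction depends only on $\mu$ and on the coordinate $i_\mu$. Call it $b_\mu(i_\mu)$. It is orthogonal to all $b_{\mu'}(0)$ with $\mu'\neq\mu$, so it equals $\pm b_\mu(0)$. Injectivity forbids a change of sign between consecutive edges. Hence $\pi$ is a signed permutation of the coordinates.

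Since $\sigma$ is $\G$-invariant, $\sigma_\Gamma$ is $|\G|$ times the marginal of $\sigma$ on the cube. All these marginals vanish, so $\nu=\nu'$.
\end{proof}

\subsection{From macroscopic densities to one site}

It remains to show that generic densities determine the distribution of one site, simultaneously for all $\lambda$ and $\beta\neq0$. The geometric input is a version of a theorem of Larman and Rogers~\cite{LR}. For completeness we prove it, using the cap covering method of Ewald, Larman and Rogers~\cite{ELR}.

\begin{lemma}\label{lem:convex}
Let $C,C'\subset\R^K\times\R$ be nonempty, compact and convex. Consider the vectors $u\in\R^K$ such that $(u,0)=z-z'$, where $z\in C$ and $z'\in C'$ maximize a common linear form $\theta=(\theta',\theta'')$ with $\theta'\neq0$ on the respective sets. These vectors form a Lebesgue null set.
\end{lemma}

\begin{proof}
It suffices to treat unit vectors $\theta$ with $|\theta'|\geq\kappa$, for a fixed $\kappa>0$. Put $p=K+1$ and $Z=C+C'+\mathbb B$, where $\mathbb B$ is the unit ball of $\R^p$. The \emph{depth} of a point $z\in C$ in direction $\theta$ is $\max_{z_1\in C}\theta\cdot(z_1-z)$, and the cap $C(\theta,h)$ consists of the points of depth at most $h$. We use the same notation for $C'$ and $Z$. We also use Minkowski's inclusion $-(Q-c)\subset p\,(Q-c)$ for a convex body $Q\subset\R^p$ with centroid $c$. Constants denoted by ``const'' do not depend on $h\in(0,1)$.

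Let $Q_\theta=Z(\theta,h)$, let $c_\theta$ be its centroid, and put $Q_\theta^*=\frac12(c_\theta+Q_\theta)\subset Q_\theta$. Each $Q_\theta$ contains a translate of a cap of depth $h$ of the unit ball. So there is a finite maximal family $\theta_1,\dots,\theta_J$ of our directions for which the sets $Q_{\theta_j}^*$ are disjoint. If $z_0+\mathbb B\subset Z$, every interior point of $(1-h)Z+hz_0$ has depth greater than $h$ in all directions. It follows that
\begin{equation}\label{eq:caps}
\sum_j\vol Q_{\theta_j}\leq2^p\big(1-(1-h)^p\big)\vol Z\leq\text{const}\cdot h.
\end{equation}

Let $z,z',\theta$ be as in the statement. By maximality, $Q_\theta^*$ meets some $Q_{\theta_j}$. Depth in direction $\theta_j$ is a nonnegative affine function on $Z$, so it is at most $2h$ at $c_\theta$. By Minkowski's inclusion it is at most $h_1:=2(p+1)h$ on all of $Q_\theta$, and in particular at $z+z'+\theta$. Depths add under sums of convex sets. Hence
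\[
z-z'\in P_j:=C(\theta_j,h_1)-C'(\theta_j,h_1).
\]
We therefore have to bound the $K$-dimensional volumes of the sections $P_j\cap(\R^K\times\{0\})$.

Put $\Delta_j=Z(\theta_j,2h_1)-Z(\theta_j,2h_1)$. Then $P_j-P_j\subset\Delta_j$, so the section of $P_j$ lies in a translate of the section of $\Delta_j$. The cap $Z(\theta_j,2h_1)$ lies in the dilate of $Q_{\theta_j}$ by the factor $2h_1/h$ about a point of depth zero. Together with Minkowski's inclusion, this gives $\vol\Delta_j\leq\text{const}\cdot\vol Q_{\theta_j}$.

On the other hand, $Q_{\theta_j}$ contains a $K$-dimensional disc of radius $\sqrt h$ orthogonal to $\theta_j$. Since $|\theta_j'|\geq\kappa$, the set $\Delta_j$ contains a point whose last coordinate is at least $\kappa\sqrt h$. It also contains the cone over its section with this point as apex. The section thus has volume at most $p\vol\Delta_j/(\kappa\sqrt h)$. By (\ref{eq:caps}), the volumes of all the sections add up to at most $\text{const}\cdot\sqrt h$. Letting $h\to0$ proves the lemma.
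\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complete}]
For $B\in C(\Omega)$, say that $A$ \emph{misses} $B$ if, for some $\lambda$ and $\beta\neq0$, there are Gibbs states $\nu,\nu'$ for $\lambda\cdot H+\beta\cdot A$ satisfying (\ref{eq:same}) and $\nu(B)\neq\nu'(B)$. For an integer $M$, impose in addition
\begin{equation}\label{eq:closed}
|\lambda|\leq M,\qquad1/M\leq|\beta|\leq M,\qquad|\nu(B)-\nu'(B)|\geq1/M.
\end{equation}
The resulting set of tuples $A$ is closed in the supremum norm. Indeed, along a convergent sequence of such tuples we can extract limits of the multipliers and of the states, and the limiting states are Gibbs by (F1) and (F2). Since $A$ is complete exactly when it misses no member of a countable dense subset of $C(\Omega)$, the complete tuples form a $G_\delta$ set.

Now fix $l$, let $B=f_l(x_0)$, and consider the family $A=A'+uB$ with $A'$ fixed and $u\in\R^K$. We claim that $A$ misses $B$ only for a null set of $u$. For rational $b$ and integer $M$, let $C_{b,M}$ be the closure of
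\[
\{(\mu(A'),s(\mu)):\ \mu\in\PP,\ \mu(H)=e,\ \mu(B)=b,\ s(\mu)\geq-M\}.
\]
This set is compact and convex, and it does not depend on $u$.

Suppose that $A$ misses $B$, with states $\nu,\nu'$. Mixtures of these states are Gibbs for the same potential and have the same densities of $H$ and $A$. We may therefore assume that $b=\nu(B)$ and $b'=\nu'(B)$ are distinct rationals. By (F2) and (\ref{eq:same}), the two entropies are equal and finite, say at least $-M$. Again by (F2), the points $z=(\nu(A'),s(\nu))$ and $z'=(\nu'(A'),s(\nu'))$ maximize the linear form $(-\beta,1)$ on $C_{b,M}$ and $C_{b',M}$, respectively. Furthermore, (\ref{eq:same}) gives
\[
z-z'=\big((b'-b)u,\,0\big).
\]
Lemma~\ref{lem:convex} and a countable union over $b,b',M$ prove the claim.

For (a), take $A=A^0+\xi$ and condition on all the randomness except $u=(u_{1l},\dots,u_{Kl})$. The claim and Fubini's theorem show that, almost surely, $A$ misses none of the functions $f_l(x_0)$. Two Gibbs states satisfying (\ref{eq:same}) then give the same distribution to $x_0$. They are equal by Theorem~\ref{th:site} with $\Psi=\lambda\cdot H$. Since $\xi$ can be scaled down, the complete tuples are dense.

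If $H$ is regular for every $r$, the complement of each closed set defined by (\ref{eq:closed}) is open and dense in every $C^r$ topology. Smooth observables are dense in $C^r$, so this complement is also open and dense among $C^\infty$ observables. Baire's theorem gives the last assertion of (a).

For (b), let $H$ have the property in Theorem~\ref{th:site} with $K=1$. Perturb the one-body observables $A_k$ by $\sum_lu_{kl}f_l$, with fresh Gaussian variables. The claim did not use regularity of $H$, so again the distributions of $x_0$ almost surely agree. If $\lambda\neq0$, apply Theorem~\ref{th:site} to $H$ with the regular potential $\Psi=\beta\cdot A$. If $\lambda=0$, the potential is one-body and has a unique Gibbs measure.
\end{proof}

\begin{proof}[Proof of the Corollary]
By Theorem~\ref{th:complete}(a) with $m=0$, the affine map $\nu\mapsto\nu(A)\in\R^K$ is injective on the Gibbs states of $\beta\cdot A$. This includes $\beta=0$, where there is only one Gibbs state. Pure phases in different $\G$-orbits have mutually singular $\G$-averages. These averages are affinely independent, and hence so are their densities. There can be at most $K+1$ of them.

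For $K=1$, two different densities give a kink of the convex function $\beta\mapsto\max_\nu[s(\nu)-\beta\nu(A)]$. A convex function on $\R$ has at most countably many kinks.
\end{proof}

\subsection{Application to the dynamics}

The last step is the usual large deviation argument for equivalence of ensembles~\cite{DSZ,G93}.

\begin{proof}[Proof of Theorem~\ref{th:dyn}]
The supremum in (\ref{eq:S}) is attained, by (F1) and compactness. Since $a$ is admissible, concavity provides $\lambda,\beta$ such that
\[
S(e',a')\leq S(e,a)+\lambda\cdot(e'-e)+\beta\cdot(a'-a)\qquad\text{for all }e',a'.
\]
Since $a$ is out of equilibrium, $\beta\neq0$. The inequality and (F2) show that every maximizer in (\ref{eq:S}) is Gibbs for $\lambda\cdot H+\beta\cdot A$. By completeness there is only one maximizer, $\nu_a$.

By quasilocality, the functions $h_j\circ\Phi_t$ with $0\leq t\leq T$ form a compact subset of $C(\Omega)$. Hence $\nu_a$ has an open neighborhood $\mathcal U$ in which
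\[
\sup_{0\leq t\leq T}\big|F\big(\nu(h_1\circ\Phi_t),\dots,\nu(h_q\circ\Phi_t)\big)-g_a(t)\big|\leq\epsilon.
\]
The dynamics commutes with the lattice symmetries, so $\bar h_j(x(t))=R_L(x(0))(h_j\circ\Phi_t)$. The event in (\ref{eq:main}) therefore implies $R_L(x(0))\notin\mathcal U$.

By compactness, upper semicontinuity and uniqueness of the maximizer, there are $c,\delta_0>0$ such that $s(\nu)\leq S(e,a)-2c$ whenever $\nu\notin\mathcal U$, $|\nu(H)-e|\leq\delta_0$ and $|\nu(A)-a|\leq\delta_0$. For $\delta\leq\delta_0$, the upper bound in (F3) shows that the exceptional part of the shell has volume at most $e^{n(S(e,a)-2c+o(1))}$. The lower bound shows that the entire shell has volume at least $e^{n(S(e,a)-o(1))}$. Dividing gives (\ref{eq:main}).
\end{proof}

Uniqueness of the maximizer is also necessary. As $\delta\to0$, the supremum of $s$ over the closed shell tends to $S(e,a)$. By (F3), the exponential rate at which a neighborhood of any maximizer is suppressed in the shell therefore tends to zero with $\delta$. If there are two maximizers, the conclusion of Theorem~\ref{th:dyn} fails at $t=0$ for any density that distinguishes them.

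Let us also check that admissible values out of equilibrium exist. Let $H$ be regular, let $e$ be interior to the range of $\nu(H)$ over states of finite entropy, and take $A=A^0+\xi$. Equation~(\ref{eq:filter}) recovers $\beta$ from $\gamma_0$, so potentials $\lambda\cdot H+\beta\cdot A$ with different $\beta$ never share a Gibbs measure.

If $\{S>-\infty\}$ had empty interior, some such potential with $\beta\neq0$ would have the same expectation in all states of finite entropy. It would then share the Gibbs measure $\rho^{\Z^d}$ with the zero potential, which is impossible. By convexity, admissible values are thus dense in $\{a:S(e,a)>-\infty\}$. Next, a maximizer of $s(\nu)-\beta\cdot\nu(A)$ subject to $\nu(H)=e$ is Gibbs for some $\lambda\cdot H+\beta\cdot A$, by concavity in $e$. A maximizer for $\beta\neq0$ therefore cannot be one for $\beta=0$. Its value $\nu(A)$ is out of equilibrium, and by upper semicontinuity so are all admissible values nearby.

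\section{Examples}\label{sec:examples}

\subsection{Coupled map lattices}

Take $X=[0,1]$, $d\geq2$, $m=0$, and the dynamics
\begin{equation}
x_i(t+1)=(1-\omega)f(x_i(t))+\frac{\omega}{2d}\sum_vf(x_{i+v}(t)),\qquad0<\omega\leq1.
\end{equation}
It is quasilocal for every continuous $f:X\to X$. The rugosity $\overline{x_0^2}-(\overline{x_0})^2$ studied in Ref.~\cite{NR} is a macroscopic observable. For almost every nearest-neighbor observable, prescribing its density at any admissible value thus fixes the evolution of the rugosity in the sense of (\ref{eq:main}).

The same holds for the discontinuous Bernoulli map $f(y)=2y\bmod1$, when the $h_j$ depend on finitely many sites. In that case $h_j\circ\Phi_t$ is bounded, depends on finitely many variables, and is continuous outside finitely many hyperplanes. The finite-dimensional marginals of $\nu_a$ have densities, so $\nu\mapsto\nu(h_j\circ\Phi_t)$ is continuous at $\nu_a$. This is all that the proof uses in discrete time.

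This example also shows that some constraints must be excluded. Consider the bond observable $A^0(y,z)=(y-\frac12)(z-\frac12)$. For large $J$, the ferromagnetic potential $-JA^0$ has spontaneous magnetization~\cite{Griffiths}. It thus has two Gibbs states related by $x_i\mapsto1-x_i$, with different means of $x_0$ and the same density $a$ of $A^0$. This value is out of equilibrium, and it is admissible because the accessible range is $(-d/4,d/4)$. Both states maximize the entropy at $a$, so (\ref{eq:main}) fails. After an arbitrarily small perturbation (\ref{eq:xi}) of $A^0$, it holds almost surely, at all admissible values at once.

\subsection{Coupled rotors with long-range interactions}

Consider the chain with formal Hamiltonian
\begin{equation}
H=\sum_i\frac{p_i^2}{2}-\frac J2\sum_{i\neq j}\frac{\cos(q_i-q_j)}{|i-j|^\alpha},\qquad J>0,\quad\alpha>1.
\end{equation}
In a finite periodic system the couplings are summed over periodic images. Following Ref.~\cite{NR}, we restrict the initial momenta to a bounded interval. Thus $X=S^1\times[-p_*,p_*]$, $Y=S^1\times\R$, and $\rho$ is the normalized Liouville measure. The potential $H$ is regular for every $r$.

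Since $\alpha>1$, the forces are bounded, continuous in the product topology, and globally Lipschitz in the supremum norm of the angles. The Picard iterates for the equations of motion therefore converge uniformly in the site, in the initial state, and in $t\leq T$. Each iterate is continuous in $(t,x)$, so the dynamics is quasilocal. At each fixed energy density, Theorems~\ref{th:complete} and~\ref{th:dyn} now apply to almost every set of nearest-neighbor constraints. They give dynamical typicality of the magnetization and of the kinetic and potential energy densities, at every admissible value out of equilibrium.

For $1<\alpha<2$ the chain is spontaneously magnetized at low temperature~\cite{FILS}. The preceding conclusion includes the energies of this ordered regime, and that regime also shows why equilibrium values are excluded. Rotating all angles in a magnetized pure phase, and averaging over $\G$, produces infinitely many mutually singular Gibbs states with the same energy and entropy. Any $K+2$ of them span a simplex of dimension $K+1$, on which $\nu\mapsto\nu(A)$ cannot be injective. For \emph{every} finite set of constraints, there is consequently an equilibrium value at this energy for which (\ref{eq:main}) fails.

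\section{Summary and Conclusions}\label{sec:conclusions}

We have proved classical dynamical typicality for initial ensembles defined by macroscopic data alone. For almost every choice of nearest-neighbor constraints, their values determine the macroscopic evolution at every admissible point out of equilibrium, whatever phase transitions the constraints produce. If the Hamiltonian is itself a generic nearest-neighbor interaction, generic one-body constraints suffice. The underlying result is that a generic nearest-neighbor interaction between continuous variables encodes the whole Gibbs measure, up to the imposed lattice symmetries, in the distribution of one site. This is what allows the phase rule to be proved without enlarging the range of the interaction.

In two respects the bound of Nessi and Reimann remains stronger where it applies. Its constants are explicit, whereas our rate $c$ comes from compactness and our time interval is fixed as $n\to\infty$. It also covers observables that are not spatial averages. Some restriction of the latter kind is unavoidable for our ensembles, because translation invariant data cannot fix the position of a droplet or the sublattice occupied by a crystal.

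Our argument does not decide whether a particular, explicitly given set of constraints is complete. It also uses the continuity of the variables in an essential way. Whether the phase rule holds for almost every finite-range interaction between discrete spins is a question we leave open.

\end{document}
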